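# The Optimal Fidelity of Sequence Alignment at Weak Similarity

Claude

*Autonomous unpublished manuscript*

We determine how accurately two long, weakly related sequences can be aligned by any method. Letters are independent apart from homologous pairs. Gaps follow a fixed, known, aperiodic renewal law with exponential tails and no net drift. As the correlation $\chi$ of homologous letters tends to zero, the best achievable *fidelity* is asymptotic to $\chi^2/(ms^2)$, where $m$ is the mean spacing of homologous pairs and $s^2$ is the variance of the net gap length between them. If only unmutated pairs are counted, in a uniform $k$-letter model, the amplitude is multiplied by $k$ times the Chvátal–Sankoff constant. The posterior distribution of a letter's partner converges to a universal random profile, which also gives the exact localization length.

Two genes with a common ancestor lose their resemblance in two ways. Substitutions weaken the correlation between corresponding letters, while insertions and deletions hide which letters correspond. Sequence alignment tries to restore the correspondence from the correlation that remains. For distant relatives it recovers only a part, and one would like to know how large that part can be.

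An *alignment* of sequences $\{P_i\}$ and $\{Q_j\}$ is a set of pairs $(i,j)$ that increases strictly in both coordinates. Its *fidelity* is the fraction of the true pairs that it contains. Hwa and Lässig [1] proposed the fidelity as the order parameter of similarity detection, and its maximization as the way to choose an alignment method. For minimum-energy alignment they predicted a detection threshold, at which the fidelity vanishes with an essential singularity. A scaling theory followed in Ref. [2].

Later work introduced alignments of maximal expected accuracy and studied their errors by simulation and approximation [3]. Rigorous results cover alignment at small mutation rates and approximate alignment of deletion traces [4], and the positivity and order of the information rate of the deletion channel [5]. In a related problem, a random walk is observed with independent noise at every lattice site. There, Kim and Lamacraft [6] found numerically that the error scales as the inverse square of the signal, and Gerbino *et al.* [7] computed the posterior entropy of the continuum model. None of these works determines the largest possible fidelity.

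In this Letter we find its exact asymptotics at weak similarity. The letter correlations of real sequence pairs are kept, and the length tends to infinity before the similarity tends to zero.

We say that the point $z=(i,j)$ has *row* $i$, *column* $j$ and *offset* $r=j-i$. Let $S_0=0,S_1,S_2,\dots$ be a walk whose independent steps $\sigma=(\sigma_1,\sigma_2)\in\{1,2,\dots\}^2$ have law $K$. We assume throughout that

$$
\mathbb E\,e^{c(\sigma_1+\sigma_2)}<\infty\ \text{ for some }c>0,\qquad K(1,1)K(1,2)K(2,1)>0,\qquad \mathbb E\sigma_1=\mathbb E\sigma_2=m, \tag{1}
$$

and put $s^2=\operatorname{Var}(\sigma_2-\sigma_1)$. Symmetric pair hidden Markov models with affine gaps are of this type. The *target path* $\Pi$ consists of the points $S_l$ in rows $1,\dots,n$. These are the homologous pairs.

Letters have a strictly positive law $\pi$ on a finite alphabet. Given $\Pi$, each homologous pair of letters has law $\pi(a)\pi(b)[1+u(a,b)]$, with marginals $\pi$. Different pairs and unpaired letters are independent. The similarity is measured by $\chi^2=\sum\pi(a)\pi(b)u(a,b)^2>0$. The data $\mathcal D$ are the two sequences, cut after the last pair of $\Pi$. The optimal fidelity is

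$$
F_n=\max_{A}\ \frac{\mathbb E|A\cap\Pi|}{\mathbb E|\Pi|},
$$

where $A$ ranges over all rules that compute an alignment from $\mathcal D$, knowing $K,\pi,u$.

Reference [1] counts only unmutated, or *native*, pairs. To cover that definition, let $\pi$ be uniform on $k$ letters. Let each homologous pair be native with probability $\theta$, in which case its letters are equal; otherwise they are independent. Then $\chi^2=(k-1)\theta^2$. Define $F_n^{\rm nat}$ like $F_n$, with the native pairs in place of $\Pi$. Let $\gamma_k$ be the Chvátal–Sankoff constant [8]: two independent uniform words of length $\ell$ have a longest common subsequence of length $(\gamma_k+o(1))\ell$, in probability and in mean.

The relevant transverse and longitudinal scales are

$$
w=\frac{ms^2}{\chi^2},\qquad T=\frac{m^3s^2}{\chi^4}. \tag{2}
$$

**Theorem 1.** *Fix $\pi$ and a law $K$ satisfying (1). As $\chi\to0$, both $\liminf_nF_n$ and $\limsup_nF_n$ equal*

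$$
\frac{1+o(1)}{w}=(1+o(1))\,\frac{\chi^2}{ms^2}.
$$

*In the uniform model with native pairs, both $\liminf_nF^{\rm nat}_n$ and $\limsup_nF^{\rm nat}_n$ equal $(k\gamma_k+o(1))/w$.*

For example, take the binary evolution model of Ref. [1] in the following form. In each daughter, an ancestor letter is deleted with probability $\tilde p/2$, or preceded by an inserted letter with probability $\tilde p/2$. It escapes random replacement with probability $p$. Then $\theta=p^2$, and Wald's identities give $m=(1-\tilde p/2)^{-2}$ and $s^2=2\tilde pm$. For fixed $0<\tilde p<1$ and $p\to0$,

$$
F^{\rm nat}\sim\gamma_2\,(1-\tilde p/2)^4\,\frac{p^4}{\tilde p}. \tag{3}
$$

Theorem 1 rests on a description of the whole posterior. Let $\rho(z)=\mathbb P(z\in\Pi\mid\mathcal D)$, written $\rho_t(r)$ for row $t$ and offset $r$. Lattice functions of the offset are interpolated linearly. Let $\mathcal E_t$ be the event that row $t$ contains a true pair, and let $r_t$ be the offset of the last $S_l$ in a row $\le t$. On $\mathcal E_t$, the posterior density of the partner of $P_t$, seen from its true position, is

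$$
g_t(x)=\frac{w\,\rho_t(r_t+wx)}{\sum_r\rho_t(r)}.
$$

We regard it as an element of $\mathfrak B=L^1(\mathbb R)\cap C_0(\mathbb R)$, with norm $\|\cdot\|_1+\|\cdot\|_\infty$. A *bulk* row is one with $\sqrt n\le t\le n-\sqrt n$.

**Theorem 2.** *Fix $\pi$ and a law $K$ satisfying (1). Let $n\to\infty$ and then $\chi\to0$. Uniformly over bulk rows, the law of $g_t$ given $\mathcal E_t$ converges weakly on $\mathfrak B$ to the law of*

$$
\varrho(x)=\frac{e^{\sqrt2B(x)-|x|}}{\int e^{\sqrt2B(y)-|y|}\,dy}, \tag{4}
$$

*where $B$ is a two-sided standard Brownian motion. Given $\mathcal E_t$, the smallest mean square error with which $r_t$ can be estimated from $\mathcal D$ is $(4\zeta(3)+o(1))\,w^2$.*

The profile (4) is known from the estimation of a change point [9]. We use two published values [10,11]:

$$
\mathbb E\sup_x\varrho(x)=1,\qquad \mathbb E\Big(\int x\varrho(x)\,dx\Big)^2=4\zeta(3). \tag{5}
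$$

The first is the Dieker–Yakir formula for the Pickands constant $\mathcal H_1=1$. The second is the Rubin–Song value $16\zeta(3)$ for the profile $e^{B(x)-|x|/2}$, with lengths halved.

The proof has three parts. On the scales (2), the partition function of alignments converges to the stochastic heat equation. Next, the posterior forgets what lies many multiples of $T$ away, uniformly in $\chi$; this lets us exchange the two limits. Finally, we identify the stationary posterior of the continuum problem. Below, $C$ and $c$ are positive constants depending on $K$ and $\pi$. We take $\chi$ small, so that $|u|\le C\chi<1$ and $w,T$ are large.

We begin with the target path alone. Let $G(z)=G(i;r)$ be the probability that the walk visits the point of row $i\ge1$ and offset $r$. Then $\sum_rG(i;r)\le1$, and

$$
G(i;r)\le \frac{C}{\sqrt i}\,e^{-c|r|/\sqrt i},\qquad |G(i;r+1)-G(i;r)|\le \frac Ci,\qquad mw\,G(\lfloor tT\rfloor;\lfloor xw\rfloor)\to\varphi_t(x). \tag{6}
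$$

Here $\varphi_t$ is the centered Gaussian density of variance $t$, and the limit is locally uniform for $t>0$. Indeed, Fourier inversion after an exponential tilt of order $l^{-1/2}$ bounds $\mathbb P(S_l=z)$ by $Cl^{-1}\exp(-c|z-l(m,m)|/\sqrt l)$, and its lattice gradient by $l^{-1/2}$ times this. Summing over $l\le i$ gives the two bounds. The local central limit theorem gives the limit, since $Ts^2/m=w^2$.

The step that crosses a given row equals $\sigma$ with probability at most $\sigma_1K(\sigma)$, so it has a uniformly exponential tail. With Bernstein's maximal inequality this gives, for $\tau\ge1$,

$$
\mathbb P\Big(\max_{t\le t'\le t+\tau T}|r_{t'}-r_t|>Dw\Big)\le Ce^{-c\min(D^2/\tau,\,D)}. \tag{7}
$$

Next we consider *unrelated* sequences. Let $\mathbb E_0$ denote the average over independent letters of law $\pi$. Put $u_z=u(P_i,Q_j)$, and for an alignment $A$ put $u_A=\prod_{z\in A}u_z$ and $W(A)=\prod_{z\in A}(1+u_z)$. An alignment is determined by its set of rows and its set of columns. If $A\ne A'$, some letter therefore occurs exactly once in $u_Au_{A'}$. Since $u$ has mean zero in each argument,

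$$
\mathbb E_0\,u_Au_{A'}=\chi^{2|A|}\mathbf 1_{A=A'},\qquad \mathbb E_0\,W(A)W(A')=(1+\chi^2)^{|A\cap A'|}. \tag{8}
$$

Let $Z(a,b)$ be the sum, over paths from $a$ to $b$, of the product of the step probabilities times $W$ of the interior points. Expanding $W$ gives a sum over increasing sequences of points,

$$
Z(a,b)=\sum_{l\ge0}\ \sum_{z_1,\dots,z_l}G(z_1-a)G(z_2-z_1)\cdots G(b-z_l)\,u_{z_1}\cdots u_{z_l}. \tag{9}
$$

Replacing $G$ by $\varphi$ and $u$ by space-time white noise $\xi$ gives the fundamental solution $\mathcal Z(t,x;t',y)$ of $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\xi$. The next lemma adapts the chaos method of Ref. [12] to the dependent variables $u_z$.

**Lemma 1.** *Measure rows in units of $T$ and offsets in units of $w$, and work under $\mathbb E_0$.*

*(a) For finitely many pairs $(a,b)$ converging to $((t,x),(t',y))$ with $t<t'$, the variables $mwZ(a,b)$ converge jointly in law to $\mathcal Z(t,x;t',y)$.*

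*(b) Let $T/2\le L\le\tau T$, and let $f(x)=mwZ(0,z)$ for $z$ of row $L$ and offset $wx$. There is $\lambda=\lambda(\tau)>0$ such that every moment of*

$$
\sup_xe^{\lambda|x|}\Big(|f(x)|+\sup_{0<|y-x|\le1}\frac{|f(x)-f(y)|}{|x-y|^{1/10}}\Big)
$$

*is bounded uniformly in $\chi$ and $L$. The same holds when the starting point varies instead of the end point.*

*Proof.* Let $Z_l$ be the $l$th term of (9). For $d\le\tau T$ and small $\lambda_0(\tau)$, the kernel $G(d;r)^2e^{2\lambda_0|r|/w}$ has maximum at most $C/d$ and sum over $r$ at most $Cd^{-1/2}$. Apply (8). Use the maximum on the longest of the $l+1$ row intervals and the sum on the others. Dirichlet's integral gives

$$
e^{2\lambda_0|r|/w}\,\mathbb E_0Z_l^2\le\frac{C(l+1)^2}{L}\,\frac{(C\chi^2\sqrt L)^l}{\Gamma(1+l/2)},\qquad \chi^2\sqrt L\le C\sqrt\tau. \tag{10}
$$

For the difference between final offsets $r$ and $r+j$, only the last kernel changes. By (6), the maximum and sum of $(G(d;\cdot+j)-G(d;\cdot))^2$ obey the bounds above with an extra factor $(j/\sqrt d)^{1/2}$. The exponent $-3/4$ is still integrable. Hence the mean square of the difference is bounded by the right side of (10) times $C(j/w)^{1/2}$.

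Each $Z_l$ has degree $2l$ in independent letters, so hypercontractivity [13] gives $\|Z_l\|_q\le C_q^{\,l}\|Z_l\|_2$, and likewise for the differences. Summing over $l$,

$$
\|f(x)\|_q\le C_{q,\tau}e^{-\lambda_0|x|},\qquad \|f(x)-f(y)\|_q\le C_{q,\tau}|x-y|^{1/4}.
$$

For $|x-y|\le1$, the geometric mean of these bounds is $C_{q,\tau}|x-y|^{1/8}e^{-\lambda_0|x|/2}$. Kolmogorov's criterion on unit intervals proves (b) with $\lambda=\lambda_0/4$. Reversing the paths handles the starting point.

For (a), associate to each bounded rectangle in the rescaled plane the sum of $u_z/(mw)$ over its points. Since $T\chi^2/(m^2w)=1$, the covariances of these sums tend to those of white noise. View each $z$ as an edge joining a letter of $P$ to a letter of $Q$. A joint cumulant of $u_{z_1},\dots,u_{z_q}$ vanishes unless the resulting multigraph is connected and has no vertex of degree one. It then has at most $q$ vertices, and $O(Tw^{q-1})$ placements. The $q$th cumulants of the sums are therefore $O(\chi^qT/w)=O(\chi^{q-2})$, so the sums converge jointly to white noise.

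By (10) we may truncate (9). The same estimate shows that configurations with a row interval shorter than $\eta T$, or an offset larger than $w/\eta$, contribute little as $\eta\to0$. By (6), the kernels thus converge in $L^2$ to the continuum kernels. Approximate these by step functions on products of rectangles with separated time ranges. For small $\chi$, every tuple in such a product is an alignment, so (8) controls the error. The approximations are fixed polynomials in the rectangle sums, and (a) follows. ∎

The second fact about unrelated sequences is that their partition function decays on the scale $T$. The proof follows the coarse-graining and change of measure of Ref. [14]. Block tests for sequences also appear in Refs. [4,5].

**Lemma 2.** *There is $\beta>0$ such that, for every $L\ge1$ and every probability $\nu$ on points of row $0$ with offsets in an interval of length $w$,*

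$$
\mathbb E_0\Big(\sum_a\nu(a)\sum_{b\text{ in row }L}Z(a,b)\Big)^{1/2}\le Ce^{-\beta L/T}.
$$

*Proof.* The double sum is at most $Y$, the average of $W(\text{points in rows }1,\dots,L-1)$ over the walk started from $\nu$. We choose constants $R,\eta,\kappa$ below. Put $N=\lceil\kappa T\rceil$ and $J=\lfloor L/(2mN)\rfloor$. Paths that reach row $L$ within $JN$ steps contribute a term of mean at most $e^{-cL}$, which we discard.

Tile the $(i,j)$ plane by squares of side $\sqrt N$. The *skeleton* $y=(y_0,\dots,y_J)$ of a path lists the lower corners of the squares containing $S_0,S_N,\dots,S_{JN}$. For large $\kappa$ there are at most two choices of $y_0$. Split $Y=\sum_yY_y$ by skeleton.

Fix a skeleton that can occur. If $|y_{l+1}-y_l-N(m,m)|_\infty\le(R+1)\sqrt N$, let $X_l$ be the sum of $u_z$ over the lattice points of

$$
\Lambda_l=y_l+\{(i,j):\ mN/3\le i\le2mN/3,\ |j-i|\le(2R+2)\sqrt N\}.
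$$

Put $\vartheta_l=\eta$ if $X_l$ is defined and exceeds $\chi^2N/8$, and $\vartheta_l=1$ otherwise. For large $N$, the rows and columns of $\Lambda_l$ lie strictly between those of $S_{lN}$ and $S_{(l+1)N}$. So the $\vartheta_l$ are independent under $\mathbb E_0$. They remain independent when the letters are reweighted by $W$ of any path with this skeleton.

Under $\mathbb E_0$, the sum $X_l$ has mean zero and variance $\chi^2|\Lambda_l|$. After reweighting, its mean is $\chi^2$ times the number of path points in $\Lambda_l$, and its variance is at most $C\chi^2|\Lambda_l|$. To check the variance, split the letters into independent units, namely pairs on the path and single letters. A term $u_z$ off the path involves two units and has mean zero in each. It can be correlated only with terms involving the same two units, and there is at most one other such term. Terms on the path are mutually independent.

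Call the $l$th block of $N$ steps *calm* if $|S_{lN+q}-S_{lN}-q(m,m)|_\infty\le R\sqrt N$ for all $q\le N$. This fails with probability at most $Ce^{-cR}$. For a calm block, $X_l$ is defined and at least $N/4$ path points lie in $\Lambda_l$. By Chebyshev's inequality, the test $X_l>\chi^2N/8$ then errs under either law with probability at most $CR/(\chi^2\sqrt N)\le CR/\sqrt\kappa$. Take $\kappa$ so large that this is at most $\eta$. Then $\mathbb E_0\vartheta_l^{-1}\le2$ for all $l$, and the reweighted mean of $\vartheta_l$ is at most $2\eta$ on calm blocks.

Cauchy–Schwarz and the Markov property now give

$$
\mathbb E_0\sqrt{Y_y}\le\Big(\mathbb E_0\prod_l\vartheta_l^{-1}\Big)^{1/2}\Big(\mathbb E_0\,Y_y\prod_l\vartheta_l\Big)^{1/2}\le\prod_{l<J}\sqrt{2\psi(y_{l+1}-y_l)},
$$

where $\psi(d)=\min\{2\eta+Ce^{-cR},\,Ce^{-c|d-N(m,m)|/\sqrt N}\}$. For large $R$ and small $\eta$, the sum of $\sqrt{2\psi(d)}$ over $d\in\sqrt N\mathbb Z^2$ is at most $1/e$. Hence $\sum_y\mathbb E_0\sqrt{Y_y}\le2e^{-J}$. ∎

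We now turn to *related* sequences. Extend them beyond the cut by independent letters. Given $\Pi$, the letters have density $W(\Pi)$ relative to $\mathbb E_0$. Given $\mathcal D$, the end point of $\Pi$ is known, and a path has probability proportional to its step probabilities times $W$.

For a window $I$ of rows, let $a$ and $b$ be the first and last pairs of $\Pi$ in $I$. Let $\mathcal O_I$ be $\Pi$ with the points strictly between $a$ and $b$ removed. Given $\mathcal O_I$, the missing part is an unconstrained bridge of the walk. For $z$ in a row between $a$ and $b$,

$$
\rho^I(z):=\mathbb P(z\in\Pi\mid\mathcal D,\mathcal O_I)=\frac{Z(a,z)(1+u_z)Z(z,b)}{Z(a,b)}. \tag{11}
$$

Let $P(a)$ be the probability that $a$ is the first pair in $I$, and $\bar K(b)$ the probability that a step from $b$ leaves $I$. If $\Phi$ depends on $a$, $b$ and the letters between them, then

$$
\mathbb E\,\Phi=\sum_{a,b}P(a)\bar K(b)\,\mathbb E_0[Z(a,b)\Phi]. \tag{12}
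$$

The law of the row of $a$, and $\bar K(b)$, decay exponentially away from the respective ends of $I$. The sum of $\bar K$ over rows tends to $m$ as $I$ grows. The event that $a$ or $b$ is missing, or lies more than $T/2$ from its end, has probability at most $Ce^{-cT}$. It is negligible in all estimates below, and we omit it.

Write $h_t(x)=mw\rho_t(wx)$ and $h_t^I(x)=mw\rho_t^I(wx)$. These have integral at most $m$. Let $\omega_\delta$ be the modulus of continuity at distance $\delta\le1$. Every continuous $f$ satisfies

$$
\|f\|_\infty\le\omega_\delta(f)+\|f\|_1/\delta. \tag{13}
$$

**Lemma 3.** *Consider rows farther than $T$ from $0$ and $n$. Then*

$$
\mathbb E\sup h_t\le C,\qquad \mathbb E\,\omega_\delta(h_t)\le C(\delta^{1/10}+\chi).
$$

*The same holds for $h^I_t$ if $I$ contains all rows within $T$ of $t$. If $i'-i>2T$ and $\rho(z,z')=\mathbb P(z,z'\in\Pi\mid\mathcal D)$, then the maximum of $\rho(z,z')$ over $z$ in row $i$ and $z'$ in row $i'$ has mean at most $C/w^2$.*

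*Proof.* By Jensen's inequality it suffices to treat $h^I_t$ for $I=[t-T,t+T]$. The factor $Z(a,b)$ in (12) cancels the denominator of (11). By Lemma 1(b), the remaining expectation of the supremum is at most $Cw^{-1}e^{-\lambda|r(a)-r(b)|/w}$, where $r(\cdot)$ denotes the offset. For the modulus there is an extra factor $\delta^{1/10}+\chi$. Summing over $b$ against $\bar K$ proves both bounds, even conditionally on the path up to $a$.

For the last claim, reveal the path outside the two disjoint windows around $i$ and $i'$. The posterior factorizes, and the two factors are independent given what was revealed. Apply the conditional bound to the later window and then to the earlier one. ∎

Let $\Pi'$ be a *replica*, that is, a path drawn from the posterior independently of $\Pi$ given $\mathcal D$. Then $(\Pi',\mathcal D)$ has the same law as $(\Pi,\mathcal D)$; this is the Nishimori symmetry. Let $r'_t$ be the offset of the replica and $\Delta=|r_t-r'_t|/w$. Let $\mathcal N_\tau$ be the event that $\Pi$ and $\Pi'$ share no pair in the rows $(t,t+\tau T]$.

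**Lemma 4.** *There is $\alpha>0$ with the following property. Let $n\ge n_0(u)$, and let $t$ be at least $\sqrt n/2$ from $0$ and $n$. Then*

$$
\mathbb P(\mathcal N_\tau)\le Ce^{-\alpha\tau}\quad\text{for }1\le\tau\le\tau_n:=\frac{\sqrt n}{4T},\qquad \mathbb P(\Delta>D)\le Ce^{-c\sqrt D}\quad\text{for }D\ge0.
$$

*Proof.* We first show that

$$
\mathbb P(\mathcal N_\tau,\ \Delta\le e^{\alpha\tau})\le Ce^{-\alpha\tau}. \tag{14}
$$

We may assume $\tau\ge5$ and take $\alpha$ small. Except with probability $Ce^{-\alpha\tau}$, the first and last pairs of $\Pi'$ in the window lie within $\tau$ rows of its ends. By (7), with a similar exception, their offsets are within $2e^{\alpha\tau}w$ of $r_t$ on the event in (14). At the cost of a factor $C\tau^2$, fix their rows $i,i'$. Note that $i'-i\ge\tau T/2$.

Let $Z^\circ(a,b)$ be the part of $Z(a,b)$ coming from paths whose interior avoids $\Pi$. The probability to be bounded is at most

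$$
\mathbb E\sum_{a,b}\rho(a,b)\,\frac{Z^\circ(a,b)}{Z(a,b)}. \tag{15}
$$

Here $a$ and $b$ run over the points of rows $i$ and $i'$ with offsets within $2e^{\alpha\tau}w$ of $r_t$. This range depends only on $\Pi$, and the sum is at most $1$. By (8),

$$
\mathbb E[Z^\circ(a,b)\mid\Pi]\le G(b-a).
$$

Put $\epsilon=e^{-\beta\tau/8}$ and split (15) into three parts.

First take the terms with $Z(a,b)<\epsilon^{-4}G(b-a)$. They contribute at most the probability that $\Pi$ itself has pairs with this property in rows $i$ and $i'$. Translate $a$ to the origin and sum over $b$ in row $i'-i$. By Cauchy–Schwarz and Lemma 2, this probability is at most

$$
\sum_b\mathbb E_0\big[Z(0,b);\,Z(0,b)<\epsilon^{-4}G(b)\big]\le\epsilon^{-2}\,\mathbb E_0\sum_b\sqrt{Z(0,b)G(b)}\le\epsilon^{-2}\,\mathbb E_0\Big(\sum_bZ(0,b)\Big)^{1/2}\le C\epsilon^2.
$$

Second, the event $\max\rho(a,b)>1/(\epsilon w^2)$ has probability at most $C\epsilon$, by Lemma 3.

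Third, each remaining term is at most $\epsilon^3w^{-2}Z^\circ(a,b)/G(b-a)$. There are at most $Ce^{2\alpha\tau}w^2$ terms, so they contribute at most $C\epsilon^3e^{2\alpha\tau}$.

For $\alpha\le\beta/16$, the total over $i,i'$ is at most $C\tau^2\epsilon\le Ce^{-\alpha\tau}$. This proves (14).

Suppose now that $e^{\alpha\tau}<\Delta\le e^{\alpha(\tau+1)}$. Either $\mathcal N_{\tau+1}$ occurs, or one of the two offsets moves by more than $e^{\alpha\tau}w/2$ in that window. By (14) and (7), this has probability at most $Ce^{-\alpha\tau}$. Sum these bounds over $\tau,\tau+1,\dots$ up to $\tau_n-1$. Both paths start at the origin, so (7) also gives $\mathbb P(\Delta>e^{\alpha(\tau_n-1)})\le e^{-\alpha\tau_n}$ for large $n$. Hence $\mathbb P(\Delta>e^{\alpha\tau})\le Ce^{-\alpha\tau}$, and the first claim follows from (14).

For $1\le D\le\tau_n^2$, the second claim follows from the first and (7) with $\tau=\sqrt D$. For larger $D$, apply (7) from row $0$. We may assume $\tau_n\ge16T$, and then $D^2T/n\ge\sqrt D$. ∎

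From now on $t$ is a bulk row and $n\ge n_0(u)$. Limits are taken as $\chi\to0$, uniformly in such $n$ and $t$.

Lemma 4 implies loss of memory. Fix $\tau\ge3$, let $I=[t-\tau T,t+\tau T]$, and let $|t'-t|\le T$. Except with probability $Ce^{-c\tau}$, the paths $\Pi$ and $\Pi'$ share pairs in $I$ both before and after row $t'$. On that event, exchange their portions between the first and last common pairs in $I$. This involution preserves their joint law given $\mathcal D$. It leaves $\mathcal O_I$ unchanged and exchanges the contents of row $t'$.

Consequently, for any function $\psi(z,\mathcal D,\mathcal O_I)$ bounded by $1$, the sums of $\psi$ over the points of $\Pi$ and of $\Pi'$ in row $t'$ have means differing by at most $Ce^{-c\tau}$. Taking $\psi=\operatorname{sign}(\rho^I-\rho)$ gives $\mathbb E\|h_{t'}-h^I_{t'}\|_1\le Ce^{-c\tau}$. By (13) and Lemma 3, with a smaller $c$,

$$
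\mathbb E\|h_{t'}-h^I_{t'}\|_{\mathfrak B}\le C(e^{-c\tau}+\chi). \tag{16}
$$

Inside the window we pass to the continuum. Abbreviate $\mathcal Z(x;y)=\mathcal Z(0,x;\tau,y)$. We use the following known facts.

* The field $\mathcal Z$ is continuous and strictly positive, and satisfies the Chapman–Kolmogorov identity. Its law is invariant under translations and time reversal [15].
* The law of $\mathcal Z(x;y)/\varphi_\tau(y-x)$ does not depend on $x,y$, and has all positive and negative moments [15].
* Let $H_0$ be a two-sided standard Brownian motion with any constant drift, independent of $\xi$. Then $x\mapsto\log\int\mathcal Z(y;x)e^{H_0(y)}dy$ has increments with the same law as those of $H_0$ [16].

Weighting the noise and a point $y$ by $\mathcal Z(0;y)\,dy$ defines a probability measure. Let $\mu_\tau$ be the law of $\mathcal Z(0;y+\cdot)/\int\mathcal Z(0;x)\,dx$ under this measure. We claim that, given $\mathcal E_t$,

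$$
h_t^I(r_t/w+\cdot)\ \longrightarrow\ \varrho^\tau:=\frac{f\tilde f}{\int f\tilde f}\quad\text{in law on }\mathfrak B, \tag{17}
$$

where $f$ and $\tilde f$ are independent with law $\mu_\tau$.

To see this, specify the true pair $z_0$ in row $t$. This replaces $Z(a,b)$ in (12) by $Z(a,z_0)(1+u_{z_0})Z(z_0,b)$. Translate $z_0$ to the origin, and let $\Phi$ be a bounded continuous function of the profile. For fixed rescaled offsets of $a$ and $b$, Lemma 1 gives joint convergence of the three partition functions in (11). The two in the numerator converge in an exponentially weighted supremum norm, with bounded moments.

By (6) and dominated convergence, the sums over these offsets become integrals. The mean of $\mathbf 1_{\mathcal E_t}\Phi$ tends to

$$
\frac1m\iint dy\,dy'\ \mathbb E\Big[\mathcal Z(-\tau,y;0,0)\,\mathcal Z(0,0;\tau,y')\ \Phi\Big(\frac{\mathcal Z(-\tau,y;0,\cdot)\,\mathcal Z(0,\cdot\,;\tau,y')}{\mathcal Z(-\tau,y;\tau,y')}\Big)\Big].
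$$

The noises at negative and positive times are independent, so this equals $\mathbb E\Phi(\varrho^\tau)/m$. This proves (17), and also $\mathbb P(\mathcal E_t)\to1/m$.

If $|t'-t|=o(T)$, the numerators of (11) in rows $t$ and $t'$ converge jointly to the same limit. The denominator cancels in (12), so $\mathbb E\|h^I_{t'}-h^I_t\|_\infty\to0$. Letting $\tau\to\infty$ in (16) gives

$$
\mathbb E\|h_{t'}-h_t\|_\infty\to0\qquad\text{whenever }|t'-t|=o(T). \tag{18}
$$

It remains to find the long-time limit of $\mu_\tau$.

**Lemma 5.** *Let $H(x)=B(x)-|x|/2$ and $\nu=e^H/\int e^H$. As $\tau\to\infty$, $\mu_\tau$ converges weakly on $L^1(\mathbb R)$ to the law of $\nu$.*

*Proof.* Take $H$ independent of $\xi$, and put $U_H(x)=\int\mathcal Z(y;x)e^{H(y)}dy$. By Girsanov's theorem, weighting by $e^{H(y)}$ moves the cusp of $H$ to $y$:

$$
\mathbb E[e^{H(y)}\Psi(H)]=\mathbb E\,\Psi(H(\cdot-y)) \tag{19}
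$$

for every $\Psi$ that is unchanged by adding constants to $H$.

We first show that $\nu$ is stationary. Let $H_0(y)=B(y)-y/2$ and $U=U_{H_0}$. Let $\Phi$ be a bounded continuous function of finitely many values of a profile, and put $\Phi_x=\Phi(U(x+\cdot)/U(x))$. The process $\log U$ has Brownian increments with drift $-1/2$. Weighting by $U(x)/U(0)$ changes the drift to $+1/2$ on $[0,x]$. So for all large $x$,

$$
\mathbb E\,\Phi(e^H)=\mathbb E\Big[\frac{U(x)}{U(0)}\Phi_x\Big]=\mathbb E'\Big[\frac1{U(0)}\cdot U(x)e^{-H_0(x)}\Phi_x\Big].
$$

Here $\mathbb E'$ is weighted by $e^{H_0(x)}$. Under it, $H_0$ is a Brownian motion with drift $+1/2$ on $[0,x]$ and $-1/2$ elsewhere.

Let $x\to\infty$. The factor $1/U(0)$ converges in $L^2$ to a fixed functional of the noises $(\xi,dB)$. The other factor, translated by $-x$, converges in $L^2$ to $U_H(0)\Phi(U_H/U_H(0))$. Both statements follow from dominated convergence: the drift changes $H_0$ by at most $|y|/2$ over a distance $|y|$, and the required moments follow from those of $\mathcal Z/\varphi_\tau$ by Jensen's inequality.

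Spatial translations of white noise are mixing, so the expectation factorizes in the limit. Taking $\Phi=1$ and using $\mathbb EU_H(0)=1$ shows that the first factor has limiting mean $1$. Thus

$$
\mathbb E\big[U_H(0)\,\Phi(U_H/U_H(0))\big]=\mathbb E\,\Phi(e^H).
$$

Write out the integral defining $U_H(0)$, apply (19), and translate. It follows that under the weight $\mathcal Z(0;y)\,dy$, the profile $U_H(y+\cdot)/\int U_H$ has the law of $\nu$.

We next compare this profile with the one defining $\mu_\tau$. Take lattice points $a,a'$ in one row and $b,b'$ in a later row. In $Z(a,b)Z(a',b')-Z(a,b')Z(a',b)$, the pairs of paths with a common interior point cancel, by exchanging tails at the first such point [17]. For the other pairs, the product of the weights $W$ has mean $1$ by (8). So the absolute value of the difference has mean at most $G(b-a)G(b'-a')+G(b'-a)G(b-a')$. Lemma 1 and Fatou's lemma give

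$$
\mathbb E\iint\big|\mathcal Z(0;y)\mathcal Z(x;y')-\mathcal Z(0;y')\mathcal Z(x;y)\big|\,dy\,dy'\le2. \tag{20}
$$

Put $Y(x)=\int\mathcal Z(x;y)\,dy$ and $\bar Y=\int\nu Y$. Let $d\le2$ be the $L^1$ distance between $\mathcal Z(0;\cdot)/Y(0)$ and $U_H/\int U_H$. Integrating (20) against $\nu(x)\,dx$ gives $\mathbb E[Y(0)\bar Yd]\le2$. The weighted mean of $d$ therefore satisfies, for every $M$,

$$
\mathbb E[Y(0)d]\le\frac2M+2\,\mathbb E[Y(0);\bar Y\le M]=\frac2M+2\,\mathbb E[\bar Y;\bar Y\le M]\le\frac2M+2\sqrt M\,\mathbb E\sqrt{\bar Y}.
$$

For the equality, write $\bar Y=\int e^{H(x)}\nu(0)Y(x)\,dx$. Apply (19), translate by $x$, and use $\int\nu(-x)\,dx=1$.

Finally, Lemmas 1 and 2 give $\mathbb E(\int Yd\nu_0)^{1/2}\le Ce^{-\beta\tau}$ for every finitely supported probability $\nu_0$ on an interval of length $1/2$. Since $x\mapsto Y(x)$ is continuous in $L^1$, this extends to every probability on such an interval. Given $H$, the mean of $\sqrt{\bar Y}$ is thus at most $CRe^{-\beta\tau}+(\int_{|x|>R}\nu)^{1/2}$ for every $R\ge1$. It is also at most $1$. Hence $\mathbb E\sqrt{\bar Y}\to0$, and letting $M\to\infty$ completes the proof. ∎

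*Proof of Theorem 2.* By (16) and (17), the laws of $\varrho^\tau$ are Cauchy in the bounded-Lipschitz metric on $\mathfrak B$. Their limit is also the limit of $h_t(r_t/w+\cdot)$ given $\mathcal E_t$.

To identify it, realize $(\varrho^\tau,f,\tilde f)$ along a subsequence so that it converges almost surely in $\mathfrak B\times L^1\times L^1$. By Lemma 5, the last two limits are independent copies $\nu,\tilde\nu$ of the positive profile found there. For each outcome, a further subsequence converges almost everywhere. The limit of $\varrho^\tau$ is therefore proportional to $\nu\tilde\nu$, and has integral $1$. The sum of two independent copies of $H$ is distributed as $\sqrt2B(x)-|x|$, so this limit is (4). Normalizing gives the convergence of $g_t$.

Given $\mathcal E_t$, the best estimate of $r_t$ is the posterior mean, and its error is $w\int xg_t(x)\,dx$. Put $q=\sum_r\rho_t(r)=\mathbb P(\mathcal E_t\mid\mathcal D)$. Since $\mathbb P(\mathcal E_t,\,q<\eta)\le\eta$,

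$$
\mathbb E\Big[\mathbf 1_{\mathcal E_t}\int_{|x|>D}g_t\Big]\le\eta+\eta^{-1}\,\mathbb P(\Delta>D-1).
$$

By Lemma 4 and a suitable choice of $\eta$, this is at most $Ce^{-c\sqrt D}$. So $\int xg_t$ converges in law with bounded moments, and (5) gives the error $4\zeta(3)w^2$. ∎

*Proof of Theorem 1.* We first record two consequences of the above:

$$
\mathbb E\sup h_t\to1,\qquad \lim_{D\to\infty}\ \limsup_{\chi\to0}\ \mathbb E\sup_{|x-r'_t/w|>D}h_t(x)=0. \tag{21}
$$

Since $\int h_t=m\,\mathbb P(\mathcal E_t\mid\mathcal D)$, we have $\mathbb E\sup h_t=m\,\mathbb E[\mathbf 1_{\mathcal E_t}\sup g_t]$. If $\sup h_t>R\int h_t$, then (13) gives $\sup h_t\le2\omega_{2/R}(h_t)$. By Lemma 3, the part with $\sup g_t>R$ is therefore negligible for large $R$. Theorem 2 and (5) give the first limit.

For the second, apply (13) on the region concerned. The mean is at most $C(\delta^{1/10}+\chi)+m\,\mathbb P(\Delta>D-2)/\delta$, and Lemma 4 applies. Note also that $\sup h_t\le\omega_\delta(h_t)+m/\delta$. Hence events of vanishing probability contribute nothing to $\mathbb E\sup h_t$ in the limit.

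We treat the two fidelities together. For $F_n$ put $v_z=1$ and $\gamma=1$. For $F_n^{\rm nat}$ put $v_z=\mathbf 1_{P_i=Q_j}$ and $\gamma=\gamma_k$. A homologous pair with equal letters is native with conditional probability $k\theta/(1+(k-1)\theta)$. The mean number of native pairs is $\theta\,\mathbb E|\Pi|$, and $\mathbb E|\Pi|\sim n/m$. In both cases it thus suffices to prove that

$$
\frac1n\,\mathbb E\max_A\sum_{z\in A}v_z\,mw\rho(z)\ \longrightarrow\ \gamma \tag{22}
$$

as $n\to\infty$ and then $\chi\to0$. Rows outside the bulk contribute nothing as $n\to\infty$.

Cut the bulk into blocks $(t,t+\ell]$ with $\ell=\lceil w^{3/2}\rceil$, so that $w\ll\ell\ll T$. The *band* of a block consists of its points with offsets within $Dw$ of $r'_t$. Fix $D$ and $\eta>0$. There is $\ell_0=\ell_0(\eta)$ such that, with probability tending to $1$:

1. every alignment in the band has $\sum v_z\le(\gamma+\eta)\ell$;
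2. for every offset $d$ in the band, some alignment in the block has offsets within $\ell_0$ of $d$ and $\sum v_z\ge(\gamma-\eta)\ell$.

For $v=1$ these statements are trivial. In the native case, replace $\Pi'$ by $\Pi$ using the Nishimori symmetry. This is allowed because the letters involved are observed, with probability tending to $1$. Resample the $Q$-letter of every native pair. Given $\Pi$, the sequences become independent and uniform. Only $O(\theta\ell)$ relevant letters change on average, and each changes the count of any alignment by at most $1$.

For independent sequences, statement 1 follows from the definition of $\gamma_k$, since the band meets $\ell+O(w)$ columns. For statement 2, string together longest common subsequences of consecutive $\ell_0\times\ell_0$ squares along the diagonal $d$. Hoeffding's inequality bounds the failure probability by $e^{-c(\eta)\ell}$, and there are only $O(w)$ diagonals.

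Now replace $h_{t'}$ by $h_t$ for all rows $t'$ of the block. By (18), this changes the sum in (22) over the block by $o(\ell)$ in mean, uniformly over alignments. Points in the band contribute at most $(\gamma+\eta)\ell\sup h_t$ when statement 1 holds. The other points are controlled by the second part of (21). This proves the upper bound in (22).

For the lower bound, let $d$ maximize $\rho_t$ in the band, and take the alignment of statement 2. Let $c'_t$ be the column of the last pair of $\Pi'$ in a row $\le t$. Keep only the points with columns in $(c'_t,c'_{t+\ell}]$. These column intervals are disjoint and increasing, so the points kept from all blocks form one alignment.

The number of points discarded from a block is $O(w+\sqrt\ell)=o(\ell)$ in probability. For any fixed $\delta$ and small $\chi$, the value of $h_t$ at each remaining offset is at least its maximum over the band minus $\omega_\delta(h_t)$. Apply (21) and Lemma 3, and then let $D\to\infty$ and $\delta,\eta\to0$. This proves the lower bound. ∎

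Several remarks place these results in context.

(i) Resampling each letter of $Q$ with probability $1-\lambda$ replaces $u$ by $\lambda u$. An observer can do this, so Theorem 1 implies $\liminf_nF_n\ge c\chi^2$ for *every* $\chi>0$. Under (1), any detection threshold is therefore a property of the algorithm used.

(ii) The optimum is attained by computing $\rho$ from the partition function with the true weights and then maximizing $\sum_{z\in A}v_z\rho(z)$, as in Ref. [3]. Theorem 1 bounds the fidelity of every other method, including minimum-energy alignment with any parameters. We have not determined the fidelity of minimum-energy alignment itself, so the predictions of Ref. [1] for that algorithm are neither proved nor refuted here.

(iii) By (19), the profile $\nu$ of Lemma 5 has mean entropy $\mathbb E\log\int e^H$. The integrals of $e^H$ over the two half-lines are independent, and each is $2$ divided by a standard exponential variable [18]. The entropy is thus $1+\gamma_{\rm E}+\ln2$, with $\gamma_{\rm E}$ Euler's constant. This agrees with the saturation value obtained from exact generating functions in Ref. [7].

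(iv) The gap law is held fixed, and the asymptotics are not claimed to be uniform in it. Misspecified parameters, heavy-tailed gaps, correlations within a sequence, and joint alignment of more than two sequences are not covered.

In summary, for gap laws satisfying (1), the best alignment of two weakly related sequences is governed by the single length $w=ms^2/\chi^2$. The optimal fidelity is asymptotic to $1/w$, or to $k\gamma_k/w$ for native pairs in the uniform model. The smallest mean square error in locating a partner is asymptotic to $4\zeta(3)w^2$. These amplitudes come from one random profile, which does not depend on the alphabet, the substitution matrix or the gap law.

---

[1] T. Hwa and M. Lässig, Phys. Rev. Lett. **76**, 2591 (1996).

[2] D. Drasdo, T. Hwa, and M. Lässig, *Scaling laws and similarity detection in sequence alignment with gaps*, arXiv:physics/9802023.

[3] S. Miyazawa, Protein Eng. **8**, 999 (1995); I. Holmes and R. Durbin, J. Comput. Biol. **5**, 493 (1998); G. Lunter *et al.*, Genome Res. **18**, 298 (2008).

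[4] A. Ganesh and A. Sy, *Near-linear time edit distance for indel channels*, WABI (2020); N. Holden, R. Pemantle, Y. Peres, and A. Zhai, Math. Stat. Learn. **2**, 275 (2019).

[5] R. Jeong and F. Pernice, arXiv:2604.07234; B. Sun, arXiv:2612.17815.

[6] S. W. P. Kim and A. Lamacraft, Phys. Rev. E **111**, 024135 (2025).

[7] F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, arXiv:2609.28655.

[8] V. Chvátal and D. Sankoff, J. Appl. Probab. **12**, 306 (1975).

[9] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, 1981).

[10] A. B. Dieker and B. Yakir, Bernoulli **20**, 1600 (2014); J. Pickands, Trans. Amer. Math. Soc. **145**, 51 (1969).

[11] H. Rubin and K.-S. Song, Ann. Statist. **23**, 732 (1995).

[12] T. Alberts, K. Khanin, and J. Quastel, Ann. Probab. **42**, 1212 (2014); F. Caravenna, R. Sun, and N. Zygouras, J. Eur. Math. Soc. **19**, 1 (2017).

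[13] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Chap. 10.

[14] H. Lacoin, Commun. Math. Phys. **294**, 471 (2010).

[15] T. Alberts, K. Khanin, and J. Quastel, J. Stat. Phys. **154**, 305 (2014); G. R. Moreno Flores, Ann. Probab. **42**, 1635 (2014); T. Alberts, C. Janjigian, F. Rassoul-Agha, and T. Seppäläinen, arXiv:2208.11255.

[16] L. Bertini and G. Giacomin, Commun. Math. Phys. **183**, 571 (1997); T. Funaki and J. Quastel, Stoch. PDE Anal. Comput. **3**, 159 (2015). A constant drift is added by shear invariance.

[17] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[18] D. Dufresne, Scand. Actuar. J. **1990**, 39 (1990).
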